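# Depth Barely Lightens Tails: A Depth-free Lower Bound for Gaussian Mean-field Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a limit on what depth can do for the mean-field approximation in linear networks. It holds for one output at one input, where covariance plays no role. If $X$ is an output of a linear network with independent Gaussian weights, of any depth and width and with any means and variances, then
$$\|X-\mathbb EX\|_p\ge c\sqrt p\,(\log p)^{-30}\,\mathrm{sd}(X)\qquad(p\ge4)$$
for a universal $c>0$. This is optimal apart from the logarithm, and it survives small perturbations in $L^2$. Such networks therefore cannot approach any non-constant distribution whose two tails decay as fast as $\exp(-|y|^\alpha)$ with $\alpha>2$, either in 2-Wasserstein distance or in the KL-divergence of variational inference. With correlations inside each layer, linear Gaussian networks approach every scalar distribution of finite variance in 2-Wasserstein distance.

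## 1. Introduction

Farquhar, Smith & Gal (2020a) argue that depth can stand in for correlations between the weights of a Bayesian neural network. Their main tool is the product matrix of a linear network. Three mean-field layers can correlate all of its entries. In their Appendix C.2 they note that these entries are not Gaussian, and that their distribution is hard to compute for general means and variances.

This suggests a way to strengthen their result. Depth changes the shape of a distribution as well as its covariance, so perhaps enough mean-field layers can produce any shape. In §2 we show that the hope is reasonable. Mean-field layers can bring the kurtosis below that of a Gaussian, and correlated layers can approximate any scalar distribution of finite variance.

We show that the hope fails: in a linear network with Gaussian mean-field weights, no depth makes both tails much lighter than Gaussian.

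We state the bound in §3. An output of an $L$-layer network is a polynomial of degree at most $L$ in Gaussian variables. The known lower bounds for such polynomials have constants that depend on $L$, and for general polynomials they must. We remove this dependence for networks, at the price of a logarithm in $p$. The main step is a Bernstein-type gradient inequality in which the degree does not appear.

In §4 we deduce lower bounds for variational inference (VI). They apply even to targets that are one-dimensional, smooth, symmetric and log-concave. Complete proofs are in Appendix A.

## 2. Could Depth Lighten the Tails?

A *mean-field output* is a coordinate of $f_L$, where $f_0$ is a fixed input and
$$f_l=W^{(l)}f_{l-1}+b^{(l)},\qquad l=1,\dots,L.$$
All weights and biases are independent Gaussians. The depth, widths, means and variances are arbitrary, and variances may be zero. Every entry of a product matrix $W^{(L)}\cdots W^{(1)}$ is a mean-field output. Throughout, $g$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $L^p$ norm.

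### 2.1. Simple Illustrations

If the last layer has zero means, the output is a scale mixture of centred Gaussians. Jensen's inequality then makes its higher moments at least those of a Gaussian of equal variance. This covers the usual priors, but approximate posteriors have non-zero means, and for them the comparison is false.

For example, take $y_1=g_1$ and $y_j=g_j(1+(-1)^j\epsilon y_{j-1})$ for $j=2,3,4$. Each $g_j$ is used once, so $X=y_1+\dots+y_4$ is a mean-field output. It expands as $X_1+\epsilon X_2+\epsilon^2X_3+O(\epsilon^3)$, where
$$X_1=\textstyle\sum_jg_j,\qquad X_2=g_1g_2-g_2g_3+g_3g_4,\qquad X_3=-g_1g_2g_3-g_2g_3g_4.$$
The joint cumulants of $(X_1,X_1,X_2,X_2)$ and $(X_1,X_1,X_1,X_3)$ are $4$ and $-12$. So the fourth cumulant of $X$ is $(6\cdot4-4\cdot12)\epsilon^2+O(\epsilon^3)$, which is negative for small $\epsilon\ne0$.

One tail can also disappear altogether. The product $\prod_{l\le L}(1+g_l/\sqrt L)$ tends to a log-normal variable, which is bounded below. Any general lower bound must therefore concern the two tails together.

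### 2.2. Correlated Layers Approximate Arbitrary Shapes

Suppose instead that layers are independent but the weights within a layer are jointly Gaussian, as in Barber & Bishop (1998). We write $W_2$ for the 2-Wasserstein distance.

**Proposition 1.** *Every distribution on $\mathbb R$ with finite variance is a $W_2$ limit of outputs of linear networks with such correlated layers.*

**Proof Sketch.** If the weights of each layer share one Gaussian variable, the network can compute elementary symmetric polynomials. These converge to Hermite polynomials, whose span is dense in $L^2$. See Appendix A.6.

This is a routine use of Hermite expansions. We include it because it shows that the obstruction below comes from the mean-field assumption.

## 3. Persistence of Tails in Deep Linear Networks

### 3.1. A Lower Bound at Every Depth

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $X$ be a mean-field output and let $Y$ be any random variable on the same probability space. Then for all $p\ge4$,*
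$$\|Y\|_p+e^{p/2}\|X-Y\|_2\ \ge\ \kappa_p\,\mathrm{sd}(X),\qquad \kappa_p=\frac{c\sqrt p}{(\log p)^{30}}.\tag{1}$$

Since $X-\mathbb EX$ is also a mean-field output, taking $Y=X$ gives the moment bound in the abstract. A single Gaussian weight shows that $\sqrt p$ cannot be improved.

The variable $Y$ matters for approximation. A moment bound alone might be met through events too rare to affect the fit. Inequality (1) rules this out, because it passes to $W_2$ limits.

### 3.2. A Gradient Inequality Without the Degree

We call $F:\mathbb R^n\to\mathbb R$ a *chain* if there are constants $a_k,b_k,T_{jk}$ such that
$$F(h)=a_0+\sum_ka_ky_k,\qquad y_k=h_kA_k,\qquad A_k=b_k+\sum_{j<k}T_{jk}y_j.\tag{2}$$
Every mean-field output is $F(g)$ for some chain. The mean-field assumption enters through the fact that each $h_k$ multiplies a single scalar $A_k$.

We measure the size of $F$ on a ball around a random point by
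$$\mathcal M_r(F)=\Big(\mathbb E\sup_{|h|\le r}F(g+h)^2\Big)^{1/2}.$$

**Theorem 2.** *There is a universal $C$ such that every chain satisfies*
$$|\nabla F(0)|\le\frac{C(\log r)^{30}}{r}\,\mathcal M_r(F)\qquad\text{for all }r\ge2.$$

A chain with a non-zero gradient therefore cannot saturate in both directions, as $\sin$ or $\tanh$ would.

**Proof Sketch.** We construct a random $h$ with $\mathbb Ey_k=0$ for every $k$. Each $A_k$ is affine in $y$, so its mean is unchanged and the sensitivity of $F$ cannot die out. Meanwhile we use that sensitivity to push high values of $F$ up and low values down.

The push is efficient unless the sensitivity arrives in short bursts. A burst lets us split one outcome into several with the same mean, which raises the variance of $F$. A bounded function can absorb only a limited amount of either effect. This improves the best constant when we pass from radius $r$ to $5r$, and induction on the radius finishes the proof. See Appendix A.3.

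The gradient at zero may carry none of the variance. We repair this by conditioning on some of the weights. For a set $S$ of coordinates, $h_S$ denotes $h$ with all other coordinates set to zero, and $\nabla_S$ is the gradient in the coordinates of $S$.

**Lemma 1.** *For every chain there is a set $S$ with $\mathbb E|\nabla_SF(g_{S^c})|^2\ge\frac18\mathrm{Var}\,F(g)$.*

**Proof Sketch.** The squared coefficients of a chain are proportional to the path probabilities of a Markov chain. Selecting each state in proportion to its stopping probability hits the path exactly once with probability at least $1/8$. See Appendix A.2.

Theorem 1 follows from these two results, because shifting $g$ by a distance $\sqrt p$ costs only a constant factor in Hölder's inequality (Appendix A.4).

## 4. Extending to Variational Inference

**Corollary 1.** *There is a universal $C$ such that every mean-field output with mean $0$ and variance $1$ satisfies*
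$$\mathbb E(|X|-t)_+^2\ge\exp\!\big(-Ct^2(\log t)^{60}\big)\qquad\text{for all }t\ge2.$$

**Corollary 2.** *For all $\alpha>2$, $K\ge1$ and $v>0$ there is $\eta>0$ with the following property. If $\pi$ is a distribution on $\mathbb R$ with variance at least $v$ and $\int e^{|y|^\alpha}d\pi\le K$, then the law $q$ of every mean-field output satisfies*
$$W_2(q,\pi)\ge\eta\qquad\text{and}\qquad KL(q\,\|\,\pi)\ge\eta.$$

The proofs are in Appendix A.5. After rescaling, Corollary 2 covers every non-constant bounded distribution and every density proportional to $e^{-|y|^\alpha}$ with $\alpha>2$. The threshold $\alpha=2$ is exact, since that case is a Gaussian. Together with Proposition 1, it also gives a finite correlated network whose output stays at positive $W_2$ distance from all mean-field outputs.

Such targets arise as true posteriors. Consider Poisson regression with log-rate $wx$, where $w$ is the scalar product matrix of a network without biases. Observing the count zero at $x=1$ and at $x=-1$ gives the likelihood $e^{-2\cosh w}$.

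Take any prior on the weights under which $w$ lies in each of $[1,2]$ and $[-2,-1]$ with probability at least $\lambda$. The evidence is then at least $2\lambda e^{-2\cosh2}$, which bounds the posterior mean of $e^{w^4}$. Each interval keeps posterior mass at least $\lambda e^{-2\cosh2}$, which bounds the variance from below. By Corollary 2, the KL-divergence from any Gaussian mean-field law of $w$ to its posterior is at least some $\eta(\lambda)>0$, whatever the depth and width. By data processing, the gap between the ELBO and the log evidence is at least as large.

## 5. Prior Work

The product matrix analysis is due to Farquhar et al. (2020a). A later version (2020b) shows that it includes matrix variate Gaussians and gives a universality result for non-linear networks. Foong et al. (2020) prove restrictions on the predictive variance with one hidden ReLU layer, and show that two hidden layers can match any continuous mean and variance functions. Coker et al. (2022) study the ELBO optimum at large width. Our bound applies to every member of the Gaussian mean-field family, but only in linear networks.

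Tails and fluctuations of deep networks with centred weights are studied by Vladimirova et al. (2019) and Hanin & Nica (2020). Huang et al. (2022) give upper bounds for products with general means. Tam & Dunson (2025) prove a limitation in the opposite direction to ours: Lipschitz generators with Gaussian input cannot produce heavy tails.

The closest lower bounds we know are the moment estimates for Gaussian polynomials of Latała (2006) and Adamczak & Wolff (2015). They imply $\|X-\mathbb EX\|_p\ge c_L\sqrt p\,\mathrm{sd}(X)$ in degree $L$. The polynomials in Proposition 1 show that $c_L$ must tend to zero, even for polynomials that are affine in each variable. We know of no earlier bound for general means that grows with $p$ uniformly in depth.

Several of our tools are borrowed:

- The dyadic argument in Lemma 2 is that of Rademacher and Menshov. Its logarithm is the familiar cost of triangular truncation (Kwapień & Pełczyński, 1970).
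- Inequality (9) is a form of the inequality of Carlson (1934).
- Random restrictions are standard in the analysis of Boolean functions (O'Donnell, 2014).
- Renewal structure in chaos coefficients, as in Lemma 1, is familiar from pinning models (Caravenna et al., 2017).

Theorem 2 is also related in spirit to the universal lower bound on the numerical radius of rank-one operators (Chica et al., 2014).

## 6. Consequences and Discussion

In linear Gaussian networks, depth and correlations are not interchangeable. Together they reach every scalar distribution of finite variance in $W_2$. Depth alone stays a fixed distance from the uniform distribution. This difference cannot be seen in a covariance matrix.

The result has limits. We have not removed the logarithm, and we have made no effort to optimize its power or the constants, so the gaps we prove are numerically tiny. Our approximation bounds concern $W_2$ and KL, and do not cover convergence in distribution without control of second moments. Finally, non-linear activations can saturate, and so escape the bound. When a Gaussian mean-field network fits a light-tailed target arbitrarily well, its non-linearities are essential to the fit.

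## A. Proofs

### A.1. Networks and Chains

List the parameters of a network layer by layer as $\theta_k=\mu_k+\sigma_kg_k$. Let $A_k$ be $\sigma_k$ times the activation that $\theta_k$ multiplies, taking that activation to be $1$ for a bias. Put $y_k=g_kA_k$. Each coordinate of $f_l$ is a deterministic affine function of $f_{l-1}$ plus a sum of variables $y_k$ from layer $l$. By induction it is affine in the $y_k$ of layers $1,\dots,l$. So every mean-field output has the form (2) with $h=g$.

Write $h_{<t}$ for $h$ with the coordinates from $t$ onwards set to zero. Define $Q_k(h)=a_kA_k(h)$, which depends only on $h_{<k}$, and let $Q=(Q_k)_k$. We use four facts.

**(F1)** $F$ and each $Q_k$ are affine in each coordinate. Adding independent centred Gaussian noise to any coordinates therefore leaves their values unchanged in expectation. Also,
$$F(h)=F(0)+\langle h,Q(h)\rangle,\qquad Q_k(h_{<t})=\partial_kF(h_{<t})\quad(k\ge t).$$

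**(F2)** For any $z$ and any diagonal matrix $D$, the map $h\mapsto F(z+Dh)$ is a chain. Indeed $y_k=z_kA_k+y_k'$ with $y'_k=h_kD_{kk}A_k$, so by induction $A_k$ and $y_k$ are affine in $y'$.

In particular, let $z$ be supported before an interval $I$. The *continuation of $F$ from $z$ on $I$* is the chain $x\mapsto F(z+x)$, for $x$ supported on $I$. Its $A_k,y_k,Q_k$, for $k\in I$, are those of $F$ at $z+x$.

**(F3)** Let $w$ be a unit vector supported on $[t,n]$. We call
$$F^w(h)=\langle w,\nabla F(h_{<t})\rangle=\langle w,Q(h_{<t})\rangle$$
a *cut derivative*. It is affine in $y_1,\dots,y_{t-1}$. So it is a chain in the variables before $t$, with the same $A_k$ and $y_k$ as $F$.

**(F4)** Call a bounded random vector $h$ *balanced* if $\mathbb Ey_k(h)=0$ for all $k$. Then $\mathbb EF(h)=F(0)$ and $\mathbb EQ(h)=Q(0)$.

### A.2. Proof of Lemma 1

The coefficient in $F$ of the monomial indexed by $J=\{k_1<\dots<k_d\}$ is
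$$c_J=b_{k_1}T_{k_1k_2}\cdots T_{k_{d-1}k_d}a_{k_d}.$$
By orthogonality,
$$\mathrm{Var}\,F(g)=\sum_{J\ne\emptyset}c_J^2,\qquad \mathbb E|\nabla_SF(g_{S^c})|^2=\sum_{|J\cap S|=1}c_J^2.$$
Assume the variance is positive, and draw a non-empty $J$ with probability proportional to $c_J^2$.

Define $v_k=a_k^2+\sum_{j>k}T_{kj}^2v_j$. Then $J$ is the path of a Markov chain. It starts at $k$ with probability proportional to $b_k^2v_k$. From $k$ it moves to $j$ with probability $T_{kj}^2v_j/v_k$, or stops with probability $e_k=a_k^2/v_k$. States with $v_k=0$ are never visited, and we give them $e_k=0$.

The path stops exactly once, so $\mathbb E\sum_{k\in J}e_k=1$. In the same way, given $j\in J$, the sum of $e_k$ over the later states has mean at most $1$. Hence
$$\mathbb E\sum_{j,k\in J,\ j<k}e_je_k\le1.$$

Put each $k$ into $S$ independently with probability $e_k/4$, and let $m=|J\cap S|$. Then $\mathbb Em=1/4$ and $\mathbb E\,m(m-1)\le1/8$. Since $\mathbf 1\{m=1\}\ge m-m(m-1)$, we get $\mathbb P(m=1)\ge1/8$. Some fixed $S$ does at least as well. ∎

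### A.3. Proof of Theorem 2

#### A.3.1. Reduction to One Change of Radius

Let $B(r)$ be the supremum of $|\nabla F(0)|/\mathcal M_r(F)$ over all non-zero chains, in any number of variables. It is non-increasing. It is at most $1$, because $|\nabla F(0)|^2\le\mathrm{Var}\,F(g)$.

Fix $r\ge2$ and set
$$\beta=B(r),\qquad R=\beta r,\qquad \Lambda=15\log_2r,$$
$$\delta=10^{-10}\Lambda^{-3},\qquad \gamma=\frac{\delta^8}{2(16\Lambda)^6},\qquad \varepsilon=\frac{\gamma}{1000}.$$
Then $8/\varepsilon=C_0(\log r)^{30}$ for a universal $C_0$. We will prove that
$$R\ge8/\varepsilon\quad\Longrightarrow\quad B(5r)\le B(r)/10.\tag{3}$$

This suffices. With $b(r)=rB(r)$, implication (3) and monotonicity give
$$b(5r)\le\max\{b(r),\,5C_0(\log r)^{30}\}.$$
Since $b\le10$ on $[2,10]$, we obtain $b(r)\le10+5C_0(\log r)^{30}$ for all $r\ge2$.

Assume from now on that $R\ge8/\varepsilon$. In particular $r\ge R\ge1$ and $\beta\ge1/r$. We rescale the variables by $\beta$ and write
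$$[G]_\rho=\Big(\mathbb E\sup_{|x|\le\rho}G(\beta g+x)^2\Big)^{1/2}.$$
Applying the definition of $B(r)$ to $h\mapsto G(\beta h)$ shows that every chain satisfies
$$|\nabla G(0)|\le[G]_R.\tag{4}$$
In these units, (3) asks us to show that $[F]_{5R}\le1$ implies $|\nabla F(0)|\le1/10$.

By (F1) and Jensen's inequality, $|G(z)|\le[G]_{|z|}$. For the same reason, if $G'$ is the chain $x\mapsto G(z+x)$ on any subset of the coordinates, then
$$[G']_\rho\le[G]_{\rho+|z|}.\tag{5}$$
Cut derivatives satisfy
$$[G^w]_\rho\le[G]_{\rho+R}.\tag{6}$$
To see this, apply (4) to the continuation of $G$ from $z=(\beta g+x)_{<t}$ on $[t,n]$. It bounds $G^w(z)^2$ by
$$\mathbb E_{g_{\ge t}}\sup_{|x'|\le R}G(z+\beta g_{\ge t}+x'_{\ge t})^2.$$
Now take the supremum over $|x|\le\rho$ and average over $g_{<t}$.

#### A.3.2. Controlling $Q$ Along a Path

**Lemma 2.** *Let $[G]_R\le1$, $|x|\le R$ and $H\ge1/r$. Suppose that for all $s<t$,*
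$$|\nabla_{\ge t}G(x_{<t})-\nabla_{\ge t}G(x_{<s})|\le H\,|x_{<t}-x_{<s}|.$$
*Then $|Q(x)-Q(0)|\le\Lambda H|x|$.*

**Proof.** Assume $x\neq0$ and put $S_k=|x_{<k}|^2$. For an integer $j$, the *cells of level $j$* are the non-empty level sets of $k\mapsto\lfloor S_k/2^j\rfloor$. They are intervals, and the partitions are nested. Let $t_j(k)$ be the first index in the cell of $k$, and put $q^j_k=Q_k(x_{<t_j(k)})$. If $j_1$ is least with $2^{j_1}>|x|^2$, then $q^{j_1}=Q(0)$.

A cell of level $j+1$ consists of a first cell $I$ of level $j$ and possibly a second cell $I'$. The vector $q^j-q^{j+1}$ vanishes on $I$. By (F1) and the hypothesis, its norm on $I'$ is at most $H|x_I|$. Summing squares gives $|q^j-q^{j+1}|\le H|x|$.

We use the noise to stop this descent. Let $j_*$ be greatest with $2^{j_*}\le\beta^2$. There are at most $1+2R^2/\beta^2\le3r^2$ cells of level $j_*$. Consider one that begins at $s$, and set
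$$D_t=\exp\Big(\frac{\langle x_{<t}-x_{<s},g\rangle}{\beta}-\frac{S_t-S_s}{2\beta^2}\Big).$$
For $s\le t\le k$, the Gaussian shift formula and (F1) give
$$Q_k(x_{<t})=\mathbb E\big[Q_k(x_{<s}+\beta g)\,D_t\big].$$
If $k$ lies in this cell, $j\le j_*$ and $t=t_j(k)$, then
$$\mathbb E(D_k-D_t)^2=e^{(S_k-S_s)/\beta^2}-e^{(S_t-S_s)/\beta^2}\le e\,2^j/\beta^2.$$
The terms $\beta g_kQ_k(x_{<s}+\beta g)$, $k\ge s$, are martingale increments of $G(x_{<s}+\beta g)$. So
$$\sum_{k\ge s}\mathbb E\,Q_k(x_{<s}+\beta g)^2\le\beta^{-2}.$$
Applying Cauchy–Schwarz and summing over the cells,
$$|Q(x)-q^j|^2\le3r^2\cdot e\,2^j\beta^{-4}\le9r^62^j.$$

Let $j_0$ be greatest with $2^{j_0}\le|x|^2/(9r^8)$. Then $j_0\le j_*$ and $|Q(x)-q^{j_0}|\le|x|/r\le H|x|$. Finally, $1+j_1-j_0\le1+\log_2(36r^8)\le\Lambda$. ∎

If $[G]_{3R}\le1$, then (4)–(6) show that every cut derivative of $G$ is $1$-Lipschitz on the ball of radius $R$. Lemma 2 applies with $H=1$ and gives
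$$[G]_{3R}\le1,\ \ |x|\le R\quad\Longrightarrow\quad|Q(x)-Q(0)|\le\Lambda|x|.\tag{7}$$

Call a chain *quiet* if it and all its cut derivatives have gradient of norm at most $\delta$ at zero. Otherwise call it *loud*. A quiet chain stays quiet when a final segment of its variables is set to zero and dropped.

**Lemma 3.** *Let $[F]_{5R}\le1$ and $|x|\le R$, and let $I$ be an interval. For $s\in I$, let $G_s$ be the continuation of $F$ from $x_{<s}$ on $I\cap[s,n]$. If every $G_s$ is quiet, then*
$$\sum_{k\in I}Q_k(x)^2\le2\delta^2+8\Lambda^3\delta\,|x_I|^2.$$

**Proof.** Take $s<t$ in $I$ and a unit vector $w$ supported on $I\cap[t,n]$. Put $u=x_{<t}-x_{<s}$ and
$$d=\langle w,\nabla F(x_{<t})-\nabla F(x_{<s})\rangle=G_s^w(u)-G_s^w(0).$$
Since $G_s$ and $G_t$ are quiet, $|d|\le2\delta$. By (5) and (6), $[G_s^w]_{3R}\le1$. So (F1) and (7), applied to $G_s^w$, also give $|d|\le|u|(\delta+\Lambda|u|)$.

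Use the first bound when $|u|\ge\sqrt{\delta/\Lambda}$ and the second otherwise. In both cases $|d|\le H|u|$ with $H=2\sqrt{\delta\Lambda}$. Here $H\ge1/r$ because $r\ge8/\varepsilon$. Lemma 2, applied to $G_{\min I}$, gives $|Q(x)_I|\le\delta+\Lambda H|x_I|$. Squaring proves the claim. ∎

#### A.3.3. Splitting a Loud Chain

**Lemma 4.** *If $[G]_{3R}\le1$, there are points $x^\pm$ with $|x^\pm|\le1/(4\Lambda)$, $y(x^-)=-y(x^+)$ and*
$$G(x^+)-G(0)=G(0)-G(x^-)\ge\frac{|\nabla G(0)|^2}{16\Lambda}.$$

**Proof.** Put $q=Q(0)=\nabla G(0)$ and $\tau=1/(8\Lambda)$. By (4), $|q|\le1$. We choose the coordinates in order. If the earlier $y_j$ are opposite at the two points, then $A_k(x^\pm)=A_k(0)\pm d_k$ for some $d_k$.

Call $k$ *good* if $q_k\ne0$ and $|d_k|\le|A_k(0)|/2$. For good $k$ set
$$x_k^\pm=\pm\tau q_k\,A_k(0)/A_k(x^\pm),$$
so that $y_k(x^\pm)=\pm\tau q_kA_k(0)$. For the other $k$ set $x_k^\pm=0$. Then $|x^\pm|\le2\tau|q|$, and (7) gives $|Q(x^+)-q|\le|q|/4$.

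Every $k$ that is not good has $|Q_k(x^+)-q_k|\ge|q_k|/2$. Such $k$ therefore carry at most a quarter of $|q|^2$. Hence
$$G(x^+)-G(0)=\tau\sum_{k\text{ good}}q_k^2\ge\tfrac34\tau|q|^2.\qquad∎$$

**Lemma 5.** *If $G$ is loud and $[G]_{4R}\le1$, there is a balanced random vector $x$, taking at most three values, with $|x|\le1$, $|Q(x)|\le2$ and $\mathrm{Var}\,G(x)\ge\gamma$.*

**Proof.** Put $s=\delta^2/(16\Lambda)$. If $|\nabla G(0)|>\delta$, choose between the two points of Lemma 4 with a fair coin. The variance is at least $s^2\ge\gamma$.

Otherwise some cut derivative, with cut $t$, has $|\nabla G^w(0)|>\delta$. By (6), Lemma 4 applies to $G^w$. Choose between its two points with a fair coin. Their values of $G^w$ differ by at least $2s$, so one of them, $z$, has $|\nabla_{\ge t}G(z)|\ge s$.

If $z$ is chosen, apply Lemma 4 to the continuation of $G$ from $z$ on $[t,n]$, as (5) permits, and toss a second coin. The result is balanced. Its variance is at least $\frac12(s^2/(16\Lambda))^2=\gamma$.

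In both cases $|x|\le1/\Lambda$, so (4) and (7) give $|Q(x)|\le2$. ∎

These choices can be made measurably in the coefficients of $G$, by taking the first suitable $(t,w)$ from a countable dense list.

#### A.3.4. The Balanced Ensemble

Let $[F]_{5R}\le1$. Put $q=\nabla F(0)$ and $\sigma=|q|\le1$. We have $|F|\le1$ on the ball of radius $5R$, and $F$ is affine in each coordinate. So
$$|Q_k(x)|\le1/R\qquad\text{whenever }|x|\le R.$$
In particular $|q_k|\le\varepsilon/8$. We can therefore divide $\{1,\dots,n\}$ greedily into $N\le2/\varepsilon^2$ consecutive *windows*, on each of which $q$ has norm at most $\varepsilon$. Note that $R^2\ge32N$.

**Construction.** We build a random vector $x$, starting from zero. At step $k=1,\dots,n$, each outcome is *active*, *resting* or *retired*. Let $I$ be the window containing $k$. The step has three parts.

1. *Split.* For each outcome that is neither resting nor retired, examine the continuation of $F$ from $x$ on $I\cap[k,n]$. If it is loud, fill in all these coordinates using Lemma 5 with fresh coins. The outcome then rests from step $k$ to the end of $I$. If it is quiet, the outcome is active at step $k$.

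2. *Push.* Let $\xi=F(x)$ be the current value and let $\phi$ be its quantile function. Using fresh randomness to break ties, choose $U_k$ uniform on $(0,1)$ with $\xi=\phi(U_k)$. Put
$$Z_k=Q_k(x)\mathbf 1\{\text{active}\},\qquad c_k=\frac{\mathbb E[Z_k^2U_k]}{\mathbb EZ_k^2},$$
with $c_k=1/2$ if the denominator vanishes. On active outcomes set $x_k=NZ_k(U_k-c_k)$.

3. *Retire.* If the sum of $x_j^2$ over an outcome's active steps now exceeds $25N$, it is retired at all later steps. Its later coordinates stay zero.

By induction $|x|\le R$ throughout. Indeed, each push has $x_k^2\le N^2/R^2\le N$, so pushes contribute at most $26N$ to $|x|^2$. Splits contribute at most $1$ per window. By (5), every use of Lemma 5 is therefore legitimate.

The final vector is balanced. A split has conditional mean zero in each $y_k$ that it fills. A push contributes $Na_k\mathbb E[A_k^2(U_k-c_k);\text{active}]$ to $\mathbb Ey_k$, and this vanishes by the choice of $c_k$.

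**Two quantities that only increase.** We follow $\mathbb E\xi^2$ and
$$\Gamma=\int_0^1(2u-1)\phi(u)\,du.$$
Since $|\xi|\le1$, we have $0\le\mathbb E\xi^2\le1$ and $0\le\Gamma\le1/2$. By the rearrangement inequality, $\Gamma\ge\mathbb E[(2U-1)\xi]$ for every uniform $U$, with equality when $\xi=\phi(U)$.

A split adds to $\xi$ an increment with conditional mean zero. Keeping the old $U$ shows that it cannot decrease $\Gamma$. It increases $\mathbb E\xi^2$ by at least $\gamma$ times the probability of splitting.

A push adds $\Delta=NZ_k^2(U_k-c_k)$, which has mean zero. It increases $\Gamma$ by at least
$$\mathbb E[(2U_k-1)\Delta]=2N\,\mathbb E[Z_k^2(U_k-c_k)^2].$$
It cannot decrease $\mathbb E\xi^2$, because $\phi$ is non-decreasing and so
$$\mathbb E[\xi\Delta]=N\,\mathbb E\big[Z_k^2(U_k-c_k)(\phi(U_k)-\phi(c_k))\big]\ge0.$$

Writing $V_1=\sum_k\mathbb E[Z_k^2(U_k-c_k)^2]$, we conclude that
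$$V_1\le\frac1{4N},\qquad \mathbb E[\text{number of splits}]\le\frac1\gamma.\tag{8}$$
The expected sum of $x_k^2$ over active steps is $N^2V_1\le N/4$. By Markov's inequality, an outcome retires with probability at most $1/100$.

**Active outcomes contribute little.** An outcome's active steps form an initial segment of each window, and Lemma 3 applies to that segment. Hence
$$V_0:=\sum_k\mathbb EZ_k^2\le2N\delta^2+8\Lambda^3\delta\cdot\frac N4\le4N\Lambda^3\delta.$$
For $\lambda>0$, uniformity of $U_k$ gives $\mathbb E[(\lambda^2+(U_k-c_k)^2)^{-1}]\le\pi/\lambda$. By Cauchy–Schwarz,
$$(\mathbb E|Z_k|)^2\le\frac\pi\lambda\,\mathbb E\big[Z_k^2(\lambda^2+(U_k-c_k)^2)\big].$$
Summing over $k$ and optimizing $\lambda$,
$$\sum_k(\mathbb E|Z_k|)^2\le2\pi\sqrt{V_0V_1}\le2\pi\sqrt{\Lambda^3\delta}<10^{-4}.\tag{9}$$

**Conclusion.** By (F4), $\sigma^2=\sum_kq_k\,\mathbb EQ_k(x)$. We divide each expectation according to the status of the outcome at step $k$.

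- Active outcomes contribute at most $\sigma/100$, by (9).
- During one rest, $q$ has norm at most $\varepsilon$ and $Q(x)$ has norm at most $2$. By (8), resting outcomes contribute at most $2\varepsilon/\gamma=1/500$.
- If an outcome is retired from step $t$, then $Q(x)_{\ge t}=\nabla_{\ge t}F(x_{<t})$. This has norm at most $1$ by (4) and (5). So retired outcomes contribute at most $\sigma/100$.

Thus $\sigma^2\le\sigma/50+1/500$, which forces $\sigma<1/10$. This proves (3), and with it Theorem 2. ∎

### A.4. Proof of Theorem 1

Write $X=F(g)$. Replacing $Y$ by $\mathbb E[Y\mid g]$ increases neither norm in (1), so we may assume $Y$ is a function of $g$.

Take $S$ from Lemma 1. Write $g_S=(g'+g'')/\sqrt2$, with $g'$ and $g''$ independent standard Gaussians on $S$. For fixed $g_{S^c}$, the function
$$G(u)=F(g_{S^c}+u/\sqrt2),\qquad u\in\mathbb R^S,$$
is a chain by (F2). Lemma 1 gives $\mathbb E|\nabla G(0)|^2\ge\mathrm{Var}(X)/16$.

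By (F1) and the Gaussian shift formula,
$$G(g'+h)=\mathbb E_{g''}[X\,D_h],\qquad D_h=e^{\langle h,g''\rangle-|h|^2/2}.$$
For $|h|\le\sqrt p$ we have $\|D_h\|_{p/(p-1)}=e^{|h|^2/(2(p-1))}\le e$ and $\|D_h\|_2\le e^{p/2}$. Hölder's inequality in $g''$ gives
$$\sup_{|h|\le\sqrt p}|G(g'+h)|\le e\,\big(\mathbb E_{g''}|Y|^p\big)^{1/p}+e^{p/2}\big(\mathbb E_{g''}(X-Y)^2\big)^{1/2}.$$
Take the $L^2$ norm over $g'$ and $g_{S^c}$, and apply Theorem 2 to $G$ with $r=\sqrt p$. We obtain
$$\frac{\mathrm{sd}(X)}4\le\frac{C(\log p)^{30}}{\sqrt p}\big(e\|Y\|_p+e^{p/2}\|X-Y\|_2\big).\qquad∎$$

### A.5. Proofs of the Corollaries

**Corollary 1.** Let $Y$ be $X$ clipped to $[-t,t]$. For a large enough universal $C$, the choice $p=Ct^2(\log t)^{60}$ has $p\ge4$ and $\kappa_p\ge2t$. Then (1) gives $e^{p/2}\|(|X|-t)_+\|_2\ge t\ge1$. ∎

**Corollary 2.** If $Y\sim\pi$, then $\|Y\|_p\le Kp^{1/\alpha}$, because $|y|^p\le p^{p/\alpha}e^{|y|^\alpha}$. Since $\alpha>2$, we can fix $p\ge4$ with $Kp^{1/\alpha}\le\kappa_p\sqrt v/2$.

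Any coupling of $q$ and $\pi$ can be realized jointly with the weights. Writing $d=\|X-Y\|_2$, we have $\mathrm{sd}(X)\ge\sqrt v-d$. So (1) gives
$$d\ge\frac{\kappa_p\sqrt v}{2(\kappa_p+e^{p/2})},$$
which bounds $W_2$ from below.

For the second claim, write $k=KL(q\|\pi)$ and $\omega(T)=\log\mathbb E\exp(Y^2\mathbf 1\{|Y|>T\})$. As $T\to\infty$, $\omega(T)$ tends to zero at a rate depending only on $\alpha$ and $K$. The entropy inequality and Jensen's inequality give
$$\mathbb E[X^2;|X|>T]\le k+\omega(T),\qquad\mathbb E[Y^2;|Y|>T]\le\omega(T).$$
By Pinsker's inequality there is a coupling with $\mathbb P(X\ne Y)\le\sqrt{k/2}$. Under it,
$$W_2(q,\pi)^2\le4T^2\sqrt{k/2}+2k+4\omega(T).$$
Choose $T$ so that $4\omega(T)$ is at most half of our lower bound on $W_2^2$. This bounds $k$ from below in terms of $\alpha$, $K$ and $v$. ∎

### A.6. Proof of Proposition 1

Let $P$ be the shift on $\mathbb R^{d+1}$, with $Pe_k=e_{k+1}$ for $0\le k<d$ and $Pe_d=0$. Use a deterministic layer to produce $e_0$, followed by the $L$ layers $I+(g_l/\sqrt L)P$. These layers are independent, and each has jointly Gaussian entries. Coordinate $k$ of the result is the $k$th elementary symmetric polynomial $s_k$ in $g_1/\sqrt L,\dots,g_L/\sqrt L$.

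Let $Z=\sum_lg_l/\sqrt L$, and let $\mathrm{He}_k$ be the monic Hermite polynomial. Gaussian integration by parts gives
$$\mathbb E\Big[s_k\frac{\mathrm{He}_k(Z)}{k!}\Big]=\mathbb Es_k^2=\binom Lk L^{-k}\ \longrightarrow\ \frac1{k!}=\mathbb E\Big(\frac{\mathrm{He}_k(Z)}{k!}\Big)^2.$$
So $\|s_k-\mathrm{He}_k(Z)/k!\|_2\to0$ as $L\to\infty$.

A target with finite variance is the law of $f(Z)$ for some $f$ that is square-integrable under the Gaussian measure. Truncate the Hermite expansion of $f$ at degree $d$, and use a deterministic last layer to form the corresponding combination of the $s_k$. Letting $L\to\infty$ and then $d\to\infty$ gives convergence in $W_2$. By continuity, the layer covariances can also be made positive definite with arbitrarily small extra error. ∎
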